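# A short analysis of the Peng–Terlaky–Zhao predictor-corrector algorithm for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Terlaky and Zhao introduced a first-order predictor-corrector method for linear optimization that works in a large neighborhood of the central path. For a starting point in that neighborhood and fixed parameters, they obtained an $O(\sqrt n\log n\log\frac{(x^0)^Ts^0}{\varepsilon})$ iteration bound and local quadratic convergence. We give a short proof of both results for the same algorithm under the same assumptions. A single inequality for the predictor step size serves for both the global and the local analysis. It also lowers the iteration bound to $O(\sqrt{n\log n}\,\log\frac{(x^0)^Ts^0}{\varepsilon})$.

**Key words.** Linear Optimization, Interior-Point Methods, Predictor-Corrector Methods, Large Neighborhoods, Polynomial Complexity, Quadratic Convergence

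## 1 Introduction

We use the following notation. Products, quotients, powers and inequalities of vectors are componentwise, and $\mathbf 1$ is the all-one vector. The extreme components of $v$ are $v_{\min}$ and $v_{\max}$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

Our subject is the linear optimization (LO) problem and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. We omit $y$, which is determined by $s$. A feasible pair $(x,s)$ is *strictly feasible* if $x,s>0$, and we assume that such a pair exists. We write $\mu_{gap}=x^Ts/n$ and $L=\log((x^0)^Ts^0/\varepsilon)$, where $(x^0,s^0)$ is the starting point and $\varepsilon$ the required accuracy.

The predictor-corrector method of Mizuno, Todd and Ye [6] takes $O(\sqrt nL)$ iterations in a small neighborhood of the central path, and it converges quadratically [5, 12]. In large neighborhoods the classical first-order bound is $O(nL)$. Peng, Terlaky and Zhao [8] reduced this to $O(\sqrt n\log n\,L)$, keeping quadratic convergence, by using a self-regular direction of Peng, Roos and Terlaky [7] in the corrector. Salahi and Terlaky [9] extended the approach to a family of proximity functions. Ai and Zhang [1] reached $O(\sqrt nL)$ with another large neighborhood and other search directions. Their bound is smaller than ours, but it does not apply to the algorithm of [8].

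The purpose of this paper is to prove the main results of [8], Theorems 3.9 and 4.2 there, by a much shorter argument. In [8] the barrier parameter is chosen anew after the corrector, through a case distinction. The predictor is then treated by a second-order majorant, and it is analyzed once more for the local result. We keep the corrector's parameter $\mu$ and let it shrink to $(1-\alpha)\mu$ along the predictor. The scaled complementarity products then move only by a multiple of one vector with zero sum, and the mean value theorem bounds the effect. The outcome is the inequality
$$1-\bar\alpha\le H\bar\alpha^2$$
for the predictor step size $\bar\alpha$. The estimate $H=O(n\log n)$ gives the iteration bound, and $H=O(\mu)$ gives quadratic convergence.

Several ingredients are borrowed. The algorithm is that of [8], and our Lemma 2.1 is a version of Lemmas 2.4 and 2.5 there, with a different proof. The separation of the primal and dual terms in the corrector comes from [7]. The rescaling by $1-\alpha$ is standard since [6], and [8] uses it in the local analysis. The 1-norm of the second-order term is also central in [1]. No result of these papers is assumed. The complexity proof uses only elementary calculus, and the local analysis also uses Hoffman's error bound and the Goldman–Tucker theorem.

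Section 2 describes the neighborhood. Section 3 states the algorithm and proves the iteration bound. Section 4 proves quadratic convergence, and Section 5 concludes.

## 2 The proximity function and the neighborhood

Fix $\tau\ge2$ and put
$$q=\log n,\qquad \lambda=n^{2(\tau-1)/(q+2)},\qquad K=n\lambda\Big(\frac12+\frac1q\Big).$$
Note that
$$\lambda^{(q+2)/2}=n^{\tau-1}\ge2,\qquad n\lambda\le n^\tau,\qquad \lambda\le e^{2\tau-2}. \tag{1}$$
For a strictly feasible pair and $\mu>0$, define the scaled vector and the proximity function by
$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\frac12\|v\|^2+\frac1q\sum_{i=1}^n v_i^{-q}.$$
The neighborhood is
$$\mathcal N=\Big\{(x,s)\text{ strictly feasible}:\ \sum_{i=1}^n\Big(\frac{x_is_i}{\mu_{gap}}\Big)^{-q/2}\le n^\tau\Big\}.$$
In the notation of [8], $\lambda=1/\theta(\tau)$ and $\Psi(v)=\Phi_1(x,s,\mu)+\frac n2+\frac nq$, and $\mathcal N$ is the set where $\Phi_1(x,s,\mu_{gap})\le\eta(\tau,n)$.

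Let $\mathcal N^-_\infty(\rho)$ be the usual large neighborhood, given by $xs\ge(1-\rho)\mu_{gap}\mathbf 1$. A sum of $n$ positive terms lies between its largest term and $n$ times that term. Therefore
$$\mathcal N_\infty^-(1-e^{2-2\tau})\subseteq\mathcal N\subseteq\mathcal N_\infty^-(1-e^{-2\tau}). \tag{2}$$

The following lemma lets us pass between $\mathcal N$ and a level set of $\Psi$.

**Lemma 2.1** *Let $(x,s)$ be strictly feasible, $\mu>0$ and $v=\sqrt{xs/\mu}$.*

*(a) If $(x,s)\in\mathcal N$ and $\mu=\mu_{gap}/\lambda$, then $\sum_iv_i^{-q}\le\|v\|^2=n\lambda$. Consequently $\Psi(v)\le K$ and $v_{\min}\ge e^{-\tau}$.*

*(b) If $\Psi(v)\le K$, then $(x,s)\in\mathcal N$ and $v_{\min}\ge e^{-\tau}/2$.*

**Proof:** Let $P=\frac1n\|v\|^2=\mu_{gap}/\mu$ and $Q=\frac1n\sum_iv_i^{-q}$. The sum defining $\mathcal N$ equals $nP^{q/2}Q$. By (1), therefore,
$$(x,s)\in\mathcal N\iff P^{\frac q{q+2}}Q^{\frac2{q+2}}\le\lambda .$$
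In (a) we have $P=\lambda$, so $Q\le\lambda$ and $v_{\min}^{-q}\le n\lambda\le e^{q\tau}$.

In (b) the hypothesis reads $\frac q{q+2}P+\frac2{q+2}Q\le\lambda$, so the weighted arithmetic-geometric mean inequality gives $(x,s)\in\mathcal N$. Also $v_{\min}^{-q}\le qK=n\lambda(1+q/2)\le e^{q(\tau+1/2)}$, and $e^{1/2}<2$. □

## 3 The predictor-corrector method

We first state the algorithm and then treat its two steps in turn.

### 3.1 The algorithm

Given a strictly feasible pair, $\mu>0$ and $d\in R^n$, the *direction for $d$* is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vd .$$
Put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $d_x+d_s=d$ and $d_xd_s=\Delta x\Delta s/\mu$. Since $\Delta x^T\Delta s=0$,
$$d_x^Td_s=0,\qquad 2\|d_xd_s\|_1\le\|d_x\|^2+\|d_s\|^2=\|d\|^2. \tag{3}$$
The point $x(\alpha)=x+\alpha\Delta x$, $s(\alpha)=s+\alpha\Delta s$ satisfies
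$$\frac{x(\alpha)s(\alpha)}\mu=v^2+\alpha vd+\alpha^2d_xd_s . \tag{4}$$
When this point is strictly feasible, $v(\alpha)$ denotes the square root of (4).

**Algorithm 3.1** ([8])

*Input:* $\tau\ge2$; $\kappa=\gamma e^{-\tau}/(q+1)$ with $0<\gamma\le1/72$; an accuracy $\varepsilon$; a point $(x,s)=(x^0,s^0)\in\mathcal N$.

*While* $x^Ts>\varepsilon$, perform the following two steps.

1. *Pseudo-corrector step.* Set $\mu=\mu_{gap}/\lambda$. Compute the direction for $d=v^{-q-1}-v$, and put $\sigma=\|d\|$. Move to a strictly feasible point $(x(\alpha),s(\alpha))$, with any $\alpha>0$ such that
$$\Psi(v(\alpha))\le\Psi(v)-\kappa\max\{\sigma,\ v_{\min}(\alpha)^{-q-1}\}. \tag{5}$$
2. *Predictor step.* At the new point compute the direction for $d=-v$, which does not depend on $\mu$. Move to $(x(\bar\alpha),s(\bar\alpha))$, where
$$\bar\alpha=\sup\{\alpha\in[0,1):(x(\alpha),s(\alpha))\in\mathcal N\}.$$

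By (3) and (4), the predictor multiplies the duality gap by $1-\bar\alpha$. If $\bar\alpha=1$, the new point is optimal. Otherwise it is strictly feasible by (2), and so it lies in $\mathcal N$ by continuity.

**Remark 3.2** The coefficient in (5) is written $\theta_3(\tau)/(2\log n)$ in [8]. This is the choice
$$\gamma=\frac{\theta_1}{4(1+\theta_1)}\log\Big(1+\frac{\theta_1}2\Big),\qquad \theta_1=\min\Big\{1-e^{-1/2},\ (n/e)^{1/4}\sqrt{\lambda-2}\Big\},$$
which presupposes $\lambda>2$. Since $\theta_1<0.394$, it gives $\gamma<0.013<1/72$. For $n\ge3$ we have $\lambda>2.03$, hence $\theta_1>0.17$ and $\gamma>0.002$. Thus our results cover the original parameters, with $\gamma$ bounded away from zero as $n$ grows.

### 3.2 The pseudo-corrector step

We show that the rule (5) can always be met.

**Lemma 3.3** *Let $(x,s)\in\mathcal N$ and $\beta=\frac1{6(q+1)}$. In the pseudo-corrector step, $\sigma>0$, and the step size $\alpha=\beta v_{\min}/\sigma$ is strictly feasible and satisfies (5).*

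**Proof:** Since $v_{\max}^2\ge\lambda$, (1) gives $v_{\max}^{q+2}\ge2$. Hence $\sigma\ge v_{\max}-v_{\max}^{-q-1}\ge v_{\max}/2>0$, and
$$v_{\min}^{-q-1}\le\sigma+v_{\min}\le3\sigma. \tag{6}$$
Put $\xi=\alpha d_x/v$ and $\zeta=\alpha d_s/v$, so that $x(\alpha)=x(\mathbf 1+\xi)$ and $s(\alpha)=s(\mathbf 1+\zeta)$. By (3), $\|\xi\|^2+\|\zeta\|^2\le\beta^2$. The step is therefore strictly feasible, and $v(\alpha)\ge(1-\beta)v$.

Bernoulli's inequality gives $(1-\beta)^{q+1}\ge\frac56$ and $(1-\beta)^{q+2}\ge\frac23$. By Taylor's theorem, $(1+t)^{-q}\le1-qt+\frac34q(q+1)t^2$ for $|t|\le\beta$. With the arithmetic-geometric mean inequality we get
$$\Big(\frac{v_i(\alpha)}{v_i}\Big)^{-q}\le\frac{(1+\xi_i)^{-q}+(1+\zeta_i)^{-q}}2\le1-\frac q2(\xi_i+\zeta_i)+\frac38q(q+1)(\xi_i^2+\zeta_i^2).$$
Multiply by $v_i^{-q}/q$, sum over $i$, and add $\frac12\|v(\alpha)\|^2=\frac12\|v\|^2+\frac\alpha2v^Td$. The first-order terms total $\frac\alpha2(v-v^{-q-1})^Td=-\frac\alpha2\sigma^2$. Using (6) and $v_{\min}\ge e^{-\tau}$, we obtain
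$$\Psi(v(\alpha))-\Psi(v)\le-\frac\beta2v_{\min}\sigma+\frac\beta{16}v_{\min}^{-q}\le-\frac5{16}\beta v_{\min}\sigma\le-\frac{15}4\kappa\sigma .$$
Finally, $v_{\min}(\alpha)^{-q-1}\le\frac65v_{\min}^{-q-1}\le\frac{18}5\sigma<\frac{15}4\sigma$, which proves (5). □

Now take *any* step allowed by (5). By Lemma 2.1(a), the starting value of $\Psi$ is at most $K$, and $v^Td=\sum_iv_i^{-q}-\|v\|^2\le0$. So by (3) and (4) the duality gap does not increase. From here on, $(x,s)$ is the corrected point and $v$ is its scaled vector *for the same* $\mu$. By (5) and Lemma 2.1(b), this point lies in $\mathcal N$ and satisfies
$$\|v\|^2\le n\lambda,\qquad \Psi(v)\le K-\kappa v_{\min}^{-q-1},\qquad v_{\min}\ge e^{-\tau}/2 . \tag{7}$$

### 3.3 The predictor step and the iteration bound

The predictor may use up the margin $\kappa v_{\min}^{-q-1}$ in (7). This leads to our main estimate.

**Lemma 3.4** *Let $h=d_xd_s$ for the predictor direction, and put $H=2e^\tau\|h\|_1/\kappa$. Then $1-\bar\alpha\le H\bar\alpha^2$.*

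**Proof:** It suffices to show that $(x(\alpha),s(\alpha))\in\mathcal N$ whenever $\alpha\in[0,1)$ and $H\alpha^2\le1-\alpha$. Indeed, $H\bar\alpha^2<1-\bar\alpha$ would then allow a step larger than $\bar\alpha$.

Fix such an $\alpha$. By (4) with $d=-v$,
$$w:=\frac{x(\alpha)s(\alpha)}{(1-\alpha)\mu}=v^2+\frac{\alpha^2}{1-\alpha}\,h .$$
Thus $\sum_iw_i=\|v\|^2$ by (3). By (7) and the choice of $\kappa$,
$$\|w-v^2\|_1\le\frac{\kappa e^{-\tau}}2\le\kappa v_{\min}\le\frac{v_{\min}^2}{q+2}.$$
All components of $w$ and $v^2$ are therefore at least $\ell=(1-\frac1{q+2})v_{\min}^2>0$. The same holds for every smaller step, so no component of $x(\cdot)$ or $s(\cdot)$ vanishes on $[0,\alpha]$. Hence the step is strictly feasible.

Bernoulli's inequality gives $\ell^{-q/2-1}\le2v_{\min}^{-q-2}$. The mean value theorem for $t\mapsto t^{-q/2}$ now yields
$$\Psi(\sqrt w)-\Psi(v)=\frac1q\sum_i\big(w_i^{-q/2}-v_i^{-q}\big)\le\frac12\ell^{-q/2-1}\|w-v^2\|_1\le\kappa v_{\min}^{-q-1}.$$
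So $\Psi(\sqrt w)\le K$ by (7). Apply Lemma 2.1(b) with the parameter $(1-\alpha)\mu$. □

The complexity result follows at once.

**Theorem 3.5** *Let $n\ge2$, $\tau\ge2$, $0<\gamma\le1/72$, $(x^0,s^0)\in\mathcal N$ and $0<\varepsilon<(x^0)^Ts^0$. Algorithm 3.1 is well defined. For every choice of pseudo-corrector steps satisfying (5), it finds a feasible pair with $x^Ts\le\varepsilon$ in at most*
$$\left\lceil\Big(1+e^{2\tau-1}\sqrt{\frac{n(1+\log n)}\gamma}\Big)\log\frac{(x^0)^Ts^0}\varepsilon\right\rceil$$
*iterations. For fixed $\tau$, and $\gamma$ fixed or chosen as in [8], this is $O(\sqrt{n\log n}\,L)$.*

**Proof:** Both steps preserve $\mathcal N$ unless an optimal pair is reached, so Lemma 3.3 applies at every iteration. By (3) and (7), $2\|h\|_1\le\|v\|^2\le n\lambda$. Hence, by (1),
$$H\le H_0:=e^{4\tau-2}n(q+1)/\gamma .$$
Lemma 3.4 gives $(1-\bar\alpha)^2\le1-\bar\alpha\le H_0\bar\alpha^2$, so $\bar\alpha\ge1/(1+\sqrt{H_0})$. Each iteration thus multiplies the duality gap by at most $\exp(-1/(1+\sqrt{H_0}))$. □

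## 4 Local quadratic convergence

In this section we run the algorithm with $\varepsilon=0$. The constants in $O(\cdot)$ may depend on the problem, the starting point, $\tau$ and $\gamma$, but not on the iteration. We use two classical facts.

* *Hoffman's bound* [4]. For a solvable system $Bz\le g$ there is a constant $C$ such that every $z$ is within distance $C\|\max\{Bz-g,0\}\|$ of a solution.
* *The Goldman–Tucker theorem* [2]. If an LO problem and its dual are feasible, they have a strictly complementary optimal pair, that is, one with $\hat x+\hat s>0$.

Any two feasible pairs satisfy $(x-x')^T(s-s')=0$, or equivalently
$$x^Ts'+s^Tx'=x^Ts+x'^Ts'. \tag{8}$$
Taking $(x',s')=(x^0,s^0)>0$ shows that all points generated by the algorithm lie in a bounded set.

The next estimate is known for the affine scaling direction [5, 11, 12]. We prove it by comparison with a nearby optimal pair, a familiar device for Newton-type methods (see [10]).

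**Lemma 4.1** *The predictor direction satisfies $\|\Delta x\|+\|\Delta s\|=O(\mu)$.*

**Proof:** The optimal set is described by the feasibility constraints and $c^Tx-b^Ty\le0$. Our point violates only the last constraint, by the amount $x^Ts\le n\lambda\mu$. Hoffman's bound gives an optimal pair $(x^*,s^*)$ at distance $O(\mu)$ from $(x,s)$.

Put $u=x+\Delta x-x^*$ and $z=s+\Delta s-s^*$. Then $u^Tz=0$, since $u\in\ker A$ and $z\in\operatorname{range}A^T$. From $s\Delta x+x\Delta s=-xs$ and $x^*s^*=0$ we get $su+xz=(x-x^*)(s-s^*)$, that is,
$$\sqrt{xs}\,\frac ux+\sqrt{xs}\,\frac zs=\frac{(x-x^*)(s-s^*)}{\sqrt{xs}} .$$
By (7), $\sqrt{xs}\ge\frac12e^{-\tau}\sqrt\mu\,\mathbf 1$, so the right side has norm $O(\mu^{3/2})$. The two vectors on the left are orthogonal, so each has norm $O(\mu^{3/2})$ as well. Hence $u/x$ and $z/s$ are $O(\mu)$. As $x$ and $s$ are bounded, $u$ and $z$ are $O(\mu)$, and therefore so are $\Delta x$ and $\Delta s$. □

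**Theorem 4.2** *Let $n,\tau,\gamma$ and $(x^0,s^0)$ be as in Theorem 3.5, and let $\varepsilon=0$. Either Algorithm 3.1 stops at an optimal pair, or its iterates $(x^k,s^k)$ satisfy $\mu^k_{gap}\to0$ and*
$$\mu_{gap}^{k+1}=O\big((\mu_{gap}^k)^2\big).$$
*In the latter case every accumulation point of the iterates is a strictly complementary optimal pair.*

**Proof:** Theorem 3.5 gives $\mu_{gap}^k\to0$. In iteration $k$ we have $\mu=\mu^k_{gap}/\lambda$, and $h=\Delta x\Delta s/\mu=O(\mu)$ by Lemma 4.1. Lemma 3.4 then gives
$$\mu^{k+1}_{gap}\le(1-\bar\alpha)\mu_{gap}^k\le H\mu^k_{gap}=O\big((\mu^k_{gap})^2\big).$$

For the last assertion we follow Güler and Ye [3]. Let $(\hat x,\hat s)$ be a strictly complementary optimal pair. By (8) and (2), for every $i$,
$$\hat x_is_i^k+\hat s_ix_i^k\le n\mu^k_{gap}\le ne^{2\tau}x_i^ks_i^k .$$
Hence $x^k\ge e^{-2\tau}\hat x/n$ and $s^k\ge e^{-2\tau}\hat s/n$. Every accumulation point is therefore feasible, has zero gap, and satisfies $x+s>0$. □

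## 5 Conclusions

The iteration bound and the quadratic convergence of the Peng–Terlaky–Zhao algorithm both follow from Lemma 3.4. That lemma also explains why a factor $\sqrt{\log n}$ can be saved. The corrector leaves a margin proportional to $1/\log n$, and after rescaling by $1-\alpha$ the predictor consumes it at a rate proportional to $n\alpha^2$, with no further logarithm. We do not know whether the remaining factor $\sqrt{\log n}$ is necessary for this algorithm.
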